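# The Minimax Rate for Testing Any Incomplete Structure with Finitely Many Outcomes, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete structure consists of a known distribution of latent variables and a many-to-many relation between latent variables and outcomes. For every such structure with a finite number $k$ of outcomes, and every number $n$ of i.i.d. observations, we determine the smallest total variation departure from the structure that a test can detect uniformly. The answer holds up to a fixed power of $\log(nk)$ and an additive $n^{-1/2}$, and requires no regularity of the structure and no relation between $n$ and $k$. It is attained by a test with finite sample level, which groups outcomes into cells, applies a generalized Kolmogorov-Smirnov statistic within cells, and applies screened chi-square statistics across them. We make no claim of computational efficiency.

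JEL Classification: C12, C14, C52, C57

## Introduction

Models with multiple equilibria, censoring or unobserved choice sets predict a set of outcomes for each value of the unobservables. Galichon and Henry (2009) showed that compatibility of such a structure with the data is a transportation problem with zero-one cost. Its dual led them to a generalized Kolmogorov-Smirnov test, and then to confidence regions. Several valid tests are now available. Much less is known about how wrong a given structure must be before $n$ observations can refute it. This quantity limits the precision of every confidence region for a partially identified parameter.

The answer depends on the structure in a way that the number of outcomes does not reveal. A complete model with $k$ equally likely outcomes can be tested at distance $k^{1/4}/\sqrt n$, far below the error $\sqrt{k/n}$ of the empirical distribution. Incompleteness can remove this advantage, because an unknown selection mechanism can imitate a misspecification. It can also make the problem easier, because it removes restrictions.

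We give the answer for every structure with finitely many outcomes, under i.i.d. sampling. To a partition $\mathcal C$ of the outcomes we attach four numbers, all determined by the structure and $n$:

- $\tau$, the probability that the predicted set straddles cells;
- $W$, the null bias of a Kolmogorov-Smirnov statistic computed within cells;
- $I$, the classical goodness-of-fit rate for the cell probabilities;
- $V$, the variability that selection can hide in the cell probabilities.

If $\rho_n^*$ is the minimax separation in total variation, we prove that
$$
\rho_n^*+n^{-1/2}\qquad\text{and}\qquad \min_{\mathcal C}\,\big(\tau+W+I+V\big)+n^{-1/2}
$$
agree up to a fixed power of $\log(nk)$, uniformly over structures. An explicit criterion gives a nearly optimal partition.

The main difficulty is the lower bound, which must produce indistinguishable hypotheses inside an arbitrary structure. We show that bias in the Kolmogorov-Smirnov statistic always comes from a cube of nearly binding inequalities. If selection can move mass across the faces of this cube, even at a distant point of the null hypothesis, no test can remove the bias. The partition is chosen so that selection can do so within cells.

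Section 1 sets out the problem, its bearing on confidence regions and the related literature. Section 2 describes the test, states its optimality and evaluates the rate in two examples. Proofs follow the conclusion.

## 1 Incomplete structures and separation rates

### 1.1 Description of the framework

We observe $n\ge3$ independent draws, with empirical distribution $P_n$, from a law $P$ on a set $\mathcal Y$ of $k$ outcomes. A latent variable $U$ has a known law, and the model requires $U\in\Gamma(Y)$. A latent value matters only through the set of outcomes it allows, so we identify it with that set, assumed non-empty. A *structure* is thus a probability $\nu$ on the non-empty subsets $u$ of $\mathcal Y$.

An *allocation* of a measure $\nu'\le\nu$ is the first marginal of a measure on $\{(y,u):y\in u\}$ with second marginal $\nu'$. Let $K$ be the set of allocations of $\nu$. The hypothesis of internal consistency is $P\in K$. Write
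$$
f(A)=\nu\{u:u\cap A\ne\varnothing\},\qquad b(A)=\nu\{u:u\subseteq A\}.
$$
In the notation of Galichon and Henry (2009), $f(A)$ is $\nu(\Gamma(A))$.

**Pilot Example 1.** In the two-firm game of Jovanovic (1989), inaction is an equilibrium whatever the costs. Consider any finite game with this property or, more generally, any structure in which every two sets in the support of $\nu$ intersect.

**Pilot Example 2.** With probability $1-\delta$ there is one equilibrium, uniform on $\mathcal Y$. With probability $\delta$ the equilibria form a uniformly drawn set of $d$ outcomes, where $2\le d\le k$.

### 1.2 Distance to internal consistency

Let $\|\cdot\|$ be the $\ell_1$ norm. For any $P\in\mathbb R^{\mathcal Y}$ of total mass one, define
$$
\Delta(P)=\max_A\,[P(A)-f(A)]=\max_A\,[b(A)-P(A)].
$$
The following is a standard finite version of the transportation duality.

**Proposition 1.** *For any such $P$ and any $Q\in K$, there is $Q'\in K$, lying coordinatewise between $P$ and $Q$, with $\frac12\|P-Q'\|=\Delta(P)$. Hence $\Delta(P)$ is the total variation distance from $P$ to $K$.*

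**Definition 1.** Fix $\alpha\in(0,1/3]$. The *minimax separation* $\rho_n^*$ is the infimum of the $\rho>0$ for which some test rejects with probability at most $\alpha$ under every $P\in K$, and with probability at least $1-\alpha$ under every law with $\Delta(P)\ge\rho$.

Throughout, $\ell=\log(nk)$, and $M$ denotes constants that depend only on $\alpha$.

### 1.3 Inference on the identified set

Suppose the structure depends on a parameter $\theta$. A region that covers each point of the identified set with probability at least $1-\alpha$, for all $P$, is the same thing as a family of level $\alpha$ tests. No such region can exclude $\theta$ with probability $1-\alpha$ uniformly over $\Delta_\theta(P)\ge\rho$ when $\rho<\rho_n^*(\theta)$. Inverting the test below attains this limit at every $\theta$, up to the logarithmic factors and the $n^{-1/2}$ term.

### 1.4 Review of the literature

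The inequalities defining $K$ are those of Artstein (1983); see also Galichon and Henry (2011). Li and Henry (2026) give finite sample tests and prove their consistency. Bugni, Canay and Kim (2026) give permutation tests with finite sample power bounds. Kaido and Zhang (2019) obtain minimax tests of one parameter value against another. To our knowledge, the separation rate of a general structure has not been determined.

For complete models, the rate is known from Ingster (1993) and Paninski (2008), and for each null law from Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019). The closest antecedent is Canonne, Jain, Kamath and Li (2022), who treat total variation balls around a given law, up to logarithms. See also Acharya, Sun and Zhang (2021) and Kania, Manole, Wasserman and Balakrishnan (2025). Our term $V$ generalizes the cost of tolerance found there.

For convex hypotheses on a Gaussian mean, Blanchard, Carpentier and Gutzeit (2018) find the range of possible rates and leave a set-by-set description open. We obtain such a description for a different model, loss and class of sets. Manole and Niles-Weed (2024) prove near optimality of plug-in estimators for smooth transportation costs.

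Several techniques are borrowed. Priors with matching moments come from Lepski, Nemirovski and Spokoiny (1999) and, in one-sided form, from Juditsky and Nemirovski (2002). Our partition is a variant of expander decomposition (Kannan, Vempala and Vetta, 2004). Lemma 3 combines the multiscale argument of Dudley (1969) with random partitions of unity (Lee and Naor, 2005), built from random shifts as in Miller, Peng and Xu (2013).

## 2 A nearly optimal test of internal consistency

### 2.1 Test statistic, size and power

Let $\mathcal C$ be a partition of $\mathcal Y$ into cells $C_1,C_2,\dots$, ordered so that $b_j=b(C_j)$ is nonincreasing. Let $\nu_\times$ be the restriction of $\nu$ to the sets contained in no cell. For a subset $T$ of a cell $C$, put
$$
f_C(T)=b(C)-b(C\setminus T),\qquad c_C(T)=f_C(T)-b(T).
$$
Among the sets $u\subseteq C$, these are the mass of those that meet $T$, and the mass of those that meet both $T$ and $C\setminus T$. The within-cell Kolmogorov-Smirnov functional is
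$$
\Phi(P)=\sum_{C:\,b(C)>0}\ \max_{A\subseteq C}\Big[P(C)\frac{b(A)}{b(C)}-P(A)\Big].
$$

**Definition 2.** For $0<s\le a$, let $r(s,a)=1/(na)$ if $a>1/n$, and $r(s,a)=a/s$ otherwise. An *$(s,a)$-burst* in a cell $C$ is a measure of mass $a$ on $\{(y,u):y\in u\cap C\}$ whose second marginal is at most $\nu_\times$ and whose first marginal $x$ satisfies
$$
x(T)\le c_C(T)+r(s,a)f_C(T)\quad\text{for all }T\subseteq C. \tag{1}
$$
Let $D(s,a)$ be the largest number of cells that can be given one such burst each, with second marginals summing to at most $(a/s)^2\nu_\times$.

If selection switches each burst on with probability $s^2/a^2$, it creates fluctuations of order $s$ in the cell probabilities. Condition (1) says that the cell can conceal the burst.

**Definition 3.** Let $R=R_n(\mathcal C)=n^{-1/2}+\tau+W+I+V$, where
$$
\tau=\|\nu_\times\|,\qquad W=\max_{P\in K}\mathbb E_P\,\Phi(P_n),
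$$
$$
I=\max_j\min\big\{jb_j,\ j^{3/4}\sqrt{b_j/n}\big\},\qquad V=\sup_{0<s\le a}sD(s,a).
$$

Tables 1 and 2 describe the test. The constants $M_1,M_2$ are sufficiently large and depend only on $\alpha$. The sets of Table 2 do not depend on the data, and exist by Lemma 1 in the appendix.

**Table 1: Summary of the procedure**

> 1. Reject if $\Phi(P_n)>W+\sqrt{2\log(3/\alpha)/n}$.
> 2. Form empirical laws $P^1,P^2,P^3$ from disjoint subsamples of size $\lfloor n/3\rfloor$. Discard the cells with $jb_j\le R$. Visit the levels $s$ of Table 2 in increasing order. A remaining cell $C_j$ is *active* at level $s$ if $R/(2s)<j\le R/s$, or if it was postponed at level $s/2$. Perform steps 3 and 4 at each level.
> 3. Postpone the active cells that belong to some $\mathcal E(s,a)$. Among the other active cells, *flag* and postpone $C$ if $P^1(T)>f_C(T)+M_1\ell a$ for some $T=T_C(s,a)$ with $a>1/n$. Reject if more than $\tau/s$ cells are flagged.
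> 4. For each active cell not postponed, let $E_C=C\setminus\bigcup_{a\le1/n}T_C(s,a)$. Reject if the sum over these cells
> $$Z_s=\sum_C\,[P^2(E_C)-b(C)]\,[P^3(E_C)-b(C)]$$
> exceeds $M_2\ell^3sR$.

**Table 2: Levels and screening sets**

> Let $N=\lceil\log_2(2nk)\rceil$. The levels are the numbers $s=2^iR$, $i\in\mathbb Z$, in $[R/(2k),2NR]$. For each level $s$ and each $a\in\{2s,4s,\dots\}\cap(0,1]$, choose:
> - a family $\mathcal E(s,a)$ of at most $V/s$ cells;
> - a set $\mathcal U(s,a)$ of latent values with $\nu_\times(\mathcal U(s,a))\le2sV/a$;
> - for each cell $C\notin\mathcal E(s,a)$, a set $T=T_C(s,a)\subseteq C$ with
> $$c_C(T)+r(s,a)f_C(T)+\nu_\times\{u\notin\mathcal U(s,a):u\cap(C\setminus T)\neq\varnothing\}<a.$$

**Theorem 1.** *For every structure on $k$ outcomes, every partition $\mathcal C$ and every $n\ge3$, the test rejects with probability at most $\alpha$ if $P\in K$. It rejects with probability at least $1-\alpha$ if $\Delta(P)\ge M\ell^3R_n(\mathcal C)$.*

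### 2.2 Optimality of the test

Let $\Psi(w)=\min\{w^{1-1/\ell},\sqrt{w/n}\}$, and let $\mathcal C^*$ be any partition that maximizes
$$
\sum_{C\in\mathcal C}\Big[b(C)+\tfrac1{32}\Psi(b(C))\Big].
$$
Splitting a cell increases the straddling mass $\tau$. The criterion accepts this cost when it is small compared with the sampling noise in the new cell probabilities.

**Theorem 2.** *There is an absolute constant $p_0$ such that, for every structure on $k$ outcomes and every $n\ge3$,*
$$R_n(\mathcal C^*)\le M\ell^{p_0}(\rho_n^*+n^{-1/2}).$$
*Consequently,*
$$
\frac{\min_{\mathcal C}R_n(\mathcal C)}{M\ell^{p_0}}\ \le\ \rho_n^*+n^{-1/2}\ \le\ M\ell^3\min_{\mathcal C}R_n(\mathcal C).
$$

**Remark 1.** The term $n^{-1/2}$ is immaterial if some $b(A)$ is bounded away from zero and one. Take $Q\in K$ with $Q(A)=b(A)$, and move mass $t$ proportionally from $A$ to its complement. The new law has $\Delta\ge t$ and chi-square divergence $t^2/[b(A)(1-b(A))]$ from $Q$. So $\rho_n^*$ is at least of order $n^{-1/2}$.

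### 2.3 The rate in the pilot examples

**Pilot example 1 continued.** In any partition at most one cell has $b(C)>0$, so we may take $\mathcal C^*=\{\mathcal Y\}$. Then $\tau=V=0$, $I=n^{-1/2}$ and $\Phi=\Delta$. Step 1 alone has separation at most $W+Mn^{-1/2}$. Thus, for every structure in this class, the statistic $\max_A[P_n(A)-f(A)]$ is minimax up to logarithms and $n^{-1/2}$.

**Pilot example 2 continued.** Let $n\ge2k$ and $0<\delta\le\sqrt{k/n}/400$, and put $\beta=(1-\delta)/k$. Splitting a cell of $t\ge2$ outcomes into singletons changes the criterion by at least
$$(t-\sqrt t)\sqrt{\beta/n}/32-2\delta t/k>0.$$
So $\mathcal C^*$ consists of singletons, $\tau=\delta$, $W=0$, and $I$ has order $k^{1/4}/\sqrt n$.

Every burst has $a\le a^*=\min\{d\delta/k,\sqrt{\beta/n}\}$, and $s^2D(s,a)\le a\delta$. Hence $V\le\sqrt{k\delta a^*}$. Equality is attained at $a=a^*$ and $s=\sqrt{a\delta/k}$, by drawing each burst uniformly from the $d$-sets that contain the outcome. By Theorem 2 and Remark 1, up to logarithmic factors,
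$$
\rho_n^*\asymp\frac{k^{1/4}}{\sqrt n}+\min\Big\{\delta\sqrt d,\ \sqrt\delta\,(k/n)^{1/4}\Big\}.
$$
With two equilibria, multiplicity is free until $\delta$ reaches $k^{1/4}/\sqrt n$. With $d=k$, it is free only until $\delta$ reaches $1/\sqrt n$, and we recover the known rate of tolerant uniformity testing.

## Conclusion

For finitely many outcomes and i.i.d. data, one partition of the outcomes determines the difficulty of refuting an incomplete structure, up to logarithms and a parametric term. Within its cells, the transportation statistic cannot be substantially improved. Across cells, quadratic statistics are limited only by sampling noise and by the variability that selection can hide. The exponent $p_0$ given by our proof is large. Sharp logarithms, efficient computation and ungrouped continuous outcomes are not addressed.

## Appendix

### Additional definitions

Vectors are treated as signed measures, $|v|$ is the coordinatewise absolute value, and $v(h)=\sum_yv(y)h(y)$. We write $x\lesssim y$ if $x\le M\ell^py$ for an absolute constant $p$. The symbols $\Lambda,\Lambda_3,\dots$ denote factors $M\ell^p\ge1$. Put
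$$
\bar\rho=\rho_n^*+n^{-1/2},\qquad \psi_a(w)=\min\{w,\sqrt{aw}\},\qquad\psi=\psi_{1/n}.
$$
For $C\subseteq\mathcal Y$, let $K_C$ be the set of allocations of $\nu$ restricted to $\{u\subseteq C\}$. For $P$ of mass $b(C)$ on $C$, let $\Delta_C(P)=\max_{T\subseteq C}[P(T)-f_C(T)]$. Proposition 1 and (F1) below apply equally to $K_C$.

A *noise* is a sum $\zeta=\sum_i\varepsilon_iv_i$, with independent uniform signs $\varepsilon_i$ and fixed vectors $v_i$ of total mass zero. Its seminorm is $\operatorname{sd}(h)=(\mathbb E\zeta(h)^2)^{1/2}$, and $\operatorname{sd}(B)=\operatorname{sd}(1_B)$.

A *cube* is a family of disjoint sets $A,B_1,\dots,B_D$, with non-empty *blocks* $B_i$. Put $B_J=\bigcup_{i\in J}B_i$. The *slack* of the cube at $Q\in K$ is $\max_J(f-Q)(A\cup B_J)$.

A *plan* is a nonnegative measure $\omega$ on ordered pairs of distinct outcomes. Write $\partial\omega$ for its second marginal minus its first. Its *load* $\bar\omega$ is the sum of the two marginals. Let $\omega[B]$ be the mass of pairs with exactly one end in $B$.

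The plan is *feasible at* $Q\in K$ if $\omega(A^c\times A)\le f(A)-Q(A)$ for all $A$. Equivalently, $Q+\partial\omega'\in K$ for all $0\le\omega'\le\omega$. The feasible pairs $(Q,\omega)$ form a convex set.

We use three elementary facts.

**(F1)** For $Q,Q'\in K$, some plan feasible at $Q$ has marginals $(Q-Q')^+$ and $(Q'-Q)^+$. To see this, view the difference of the two couplings as a flow, and decompose it into paths and cycles that follow its direction. Any fractions of the paths can be applied simultaneously.

**(F2)** At $h\ge0$, the support functions of $K_C$ and $K_C-K_C$ are $\int_0^\infty f_C(\{h>t\})\,dt$ and $\int_0^\infty c_C(\{h>t\})\,dt$. This follows by optimizing separately for each $u$.

**(F3)** If $Q\in K$ and $v$ has mass zero, then $\Delta(Q+v)\ge\frac12\sum_{C\in\mathcal C}|v(C)|-\tau$. Indeed, $f-Q\le\tau$ on unions of cells.

### Proofs of results in the main text

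**Proof of proposition 1.** Among the elements of $K$ between $P$ and $Q$, let $Q'$ be closest to $P$, with coupling $\pi$. Draw an arc $x\to y$ if $\pi(x,u)>0$ for some $u\ni y$. Let $A$ consist of $\{P>Q'\}$ and the outcomes from which this set can be reached.

No $x\in A$ has $P(x)<Q'(x)$, since pushing mass along a path would then improve $Q'$. No arc enters $A$, so $Q'(A)=f(A)$. Thus $\Delta(P)\ge(P-Q')(A)=\frac12\|P-Q'\|$. The reverse inequality holds for every element of $K$. ∎

**Proof of theorem 1.** We use three events, each of probability at least $1-\alpha/3$.

*First event.* Replacing one observation changes $\Phi(P_n)$ by at most $2/n$, and $\mathbb E\Phi(P_n)\ge\Phi(P)$ by convexity. By the bounded differences inequality, step 1 does not reject if $P\in K$, and rejects if $\Phi(P)>W+Mn^{-1/2}$.

*Second event.* Put $\lambda=M_1\ell$. For $a>1/n$ and $T=T_C(s,a)$, Table 2 gives $f_C(T)<na^2$. By Bernstein's inequality and a union bound, for $M_1$ large, all these sets satisfy the following. If $T$ triggers a flag, then $P(T)\ge f_C(T)+a$. If it does not, then $P(T)\le f_C(T)+2\lambda a$.

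*Third event.* Condition on $P^1$, and suppose that step 3 never rejects. At most $(NV+\tau)/s\le NR/s$ cells are postponed at level $s$. So at most $3NR/s$ cells are active at level $s$, and every cell not discarded enters exactly one $Z_s$.

An active cell $C_j$ has $j>R/(2s)$ and $jb_j>R\ge I$. Hence $b_j/n\le R^2j^{-3/2}$, which gives
$$
b_j/n\le R^{1/2}(2s)^{3/2},\qquad 1/n\le\sqrt{2sR}. \tag{2}
$$
Let $d_C=P(E_C)-b(C)$, and define, with sums over the cells in $Z_s$,
$$
\chi_s=\sum d_C^2,\qquad \varphi_s=\Big(\sum P(E_C)^2\Big)^{1/2}\big/\lfloor n/3\rfloor .
$$
Then $\mathbb EZ_s=\chi_s$. The multinomial covariance is dominated by $\operatorname{diag}(P(E_C))/\lfloor n/3\rfloor$, so $\operatorname{Var}Z_s\le2\chi_s\varphi_s+\varphi_s^2$. By (2), $\varphi_s\le M(\sqrt\ell\,sR+\sqrt{\chi_ssR})$. Chebyshev's inequality over the at most $M\ell$ levels gives
$$
|Z_s-\chi_s|\le\chi_s/2+M\ell^2sR\quad\text{for all }s. \tag{3}
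$$

*Size.* Write $P=\sum_CQ_C+x$, with $Q_C\in K_C$ and $x$ an allocation of $\nu_\times$. A flagged cell has $x(C)\ge s$, so step 3 does not reject.

Consider a cell in $Z_s$. Each set removed from it has $f_C(T)<s$, so $|d_C|\le Ns+x(E_C)$. Fix $a$, let $T=T_C(s,a)$, and let $x'$ be the part of $x$ that comes from $\mathcal U(s,a)$. Table 2 gives $x(C\setminus T)\le a+x'(C)$. If $a\le1/n$, then $E_C\subseteq C\setminus T$. Otherwise $x(T)\le P(T)-b(T)\le(2\lambda+1)a$. In both cases,
$$x(E_C)\le(2\lambda+2)a+x'(C).$$
Since $\|x'\|\le2sV/a$, at most $2sV/a^2$ of these cells have $x(E_C)\ge3\lambda a$. Therefore
$$
\sum x(E_C)^2\le\frac{3NR}s(6\lambda s)^2+\sum_a(6\lambda a)^2\frac{2sV}{a^2}\le M\ell^3sR .
$$
So $\chi_s\le M\ell^3sR$, and by (3) step 4 does not reject when $M_2$ is large.

*Power.* Since $b(A)\le\tau+\sum_Cb(A\cap C)$,
$$
\Delta(P)\le\tau+\Phi(P)+\sum_C(b(C)-P(C))^+ .
$$
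Suppose the three events hold and the test does not reject. Then $\Phi(P)\le MR$. The discarded cells contribute at most $R(1+\log k)$ to the sum. By (3), $\chi_s\le M\ell^3sR$, so the cells in $Z_s$ contribute at most
$$\sum|d_C|\le(3NR\chi_s/s)^{1/2}\le M\ell^2R.$$
Summing over levels gives $\Delta(P)<M\ell^3R$. ∎

**Lemma 1.** *The objects of Table 2 exist.*

**Proof.** Let $\mathcal E$ be a family of $D(s,a)\le V/s$ cells with bursts as in Definition 2. Let $\bar\nu$ be the sum of their second marginals, and put
$$\mathcal U=\{u:\bar\nu(u)>(a^2/s^2-1)\nu_\times(u)\}.$$
Since $a\ge2s$ and $\|\bar\nu\|\le aV/s$, we have $\nu_\times(\mathcal U)\le2sV/a$. By maximality, no other cell $C$ has a burst that avoids $\mathcal U$.

We use the polymatroid intersection theorem (Edmonds, 1970). If $g_1,g_2$ are nonnegative submodular functions vanishing at $\varnothing$, and $g_2$ is nondecreasing, then
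$$\max\{x(C):x\ge0,\ x(T)\le \min(g_1(T),g_2(T))\ \forall T\}=\min_T\,[g_1(T)+g_2(C\setminus T)].$$
(This reduces to the monotone case on replacing $g_1(T)$ by $\min_{T'\supseteq T}g_1(T')$.)

Take $g_1=c_C+r(s,a)f_C$ and $g_2(T)=\nu_\times\{u\notin\mathcal U:u\cap T\ne\varnothing\}$. By Hall's theorem, a feasible $x$ of mass $a$ would give a burst avoiding $\mathcal U$. So the minimum is less than $a$. ∎

**Proof of theorem 2.** Each of $\tau,W,I,V$ is at most one; for $V$, note that (1) forces $s\le b(C)$. We may therefore assume that $n$ exceeds a large constant.

The function $\Psi$ is increasing and subadditive on $[0,1]$, and $\Psi(w)/w^{1-1/\ell}$ is nonincreasing. Hence, for $w=\sum w_i\le1$,
$$
\psi\le\Psi\le3\psi+\frac3{nk},\qquad \sum_i\Psi(w_i)-\Psi(w)\ge\frac1{2\ell}\sum_{i:\,w_i\le w/2}\psi(w_i). \tag{4}
$$
For $0<\gamma\le1$, let $\mathcal C_\gamma$ maximize $\sum_C[b(C)+\gamma\Psi(b(C))]$, with $\mathcal C_{1/32}=\mathcal C^*$.

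We use three lemmas, which are proved afterwards.

**Lemma 2.** *There is an integer $2\le L\le M\ell$ with the following property. Let $0<q\le1/2$, $h_q=\sqrt q/(4L^3)$ and $\lambda_0=(1-q)\delta_0+q\,\mathrm{Unif}[0,1]$. There is a law $\lambda_1$ on $[-h_q,1]$ with mass $(1-q)/2$ at each of $\pm h_q$ and the same first $L$ moments as $\lambda_0$.*

*Let $P_\xi=P_0+\sum_{j\le D}\xi_jv_j$, where $P_0\in K$, $D\le k$ and each $v_j$ has mass zero. Let $\mathbb E_i$ refer to $\xi\sim\lambda_i^{\otimes D}$. Suppose that, for some vector $m\ge0$:*

*(a) for each $j$, if the other coordinates are independent with laws in $\{\lambda_0,\lambda_1\}$, then with probability at least $1-(nk)^{-5}$ we have $P_\xi\ge m$ for all $\xi_j\in[-\sqrt q,1]$;*

*(b) for each $j$, either $\|v_j\|\le1/(nL)$ or $\sum_yv_j(y)^2/m(y)\le1/(nL)$;*

*(c) $\mathbb E_0\Delta(P_\xi)\le(nk)^{-5}$.*

*Then $\mathbb E_1\Delta(P_\xi)\le M\bar\rho$.*

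**Lemma 3.** *Let $\zeta$ be a noise on $C\subseteq\mathcal Y$ with $\operatorname{sd}(\{y\})\le1$ for all $y$. Let*
$$g(T)=\sum_ew_e1\{e^+\cap T\ne\varnothing,\ e^-\not\subseteq T\}+w_0(T)+w_1(C\setminus T),$$
*where $e^\pm$ are non-empty subsets of $C$, the weights $w_e$ and measures $w_0,w_1$ are nonnegative, and $\min g=0$. Then some cube in $C$ satisfies*
$$
\mathbb E\max_T[\zeta(T)-g(T)]+\max_Jg(A\cup B_J)\le\Lambda_3\sum_i\operatorname{sd}(B_i)+(nk)^{-3}.
$$
*In particular, let $P$ have mass $b(C)$, and let $Q'\in K_C$ be nearest to $P$. There are a cube and a number $\sigma$, at least as large as both $\max_J(f_C-Q')(A\cup B_J)$ and $\sum_i|(P-Q')(B_i)|$, such that*
$$
\mathbb E\Delta_C(P+\zeta)-\Delta_C(P)+\sigma\le\Lambda_3\sum_i\operatorname{sd}(B_i)+(nk)^{-3}. \tag{5}
$$

For $B$ contained in a cell $C$, write $t_m(B)=\min\{m(B),m(C\setminus B)\}$.

**Lemma 4.** *Let $Q\in K$ and $0\le m\le Q$. Suppose that on each cell $C$ of $\mathcal C_\gamma$, $m$ is dominated by an element of $K_C$. If a cube has slack $\sigma$ at $Q$ and each of its blocks lies in a cell, then*
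$$\gamma\sum_i\psi(t_m(B_i))\le\Lambda_4(\sigma+\bar\rho).$$

We bound the four terms of $R_n(\mathcal C^*)$ in turn.

*Step 1: $\tau\lesssim\bar\rho$.* Let $\tau_\gamma$ be the straddling mass of $\mathcal C_\gamma$, and put $\Sigma(\mathcal C)=\sum_C\Psi(b(C))$. Comparing the optimality inequalities for two values of $\gamma$ shows that $\tau_\gamma$ is nondecreasing, and that
$$\tau_{2\gamma}-\tau_\gamma\le2\gamma[\Sigma(\mathcal C_{2\gamma})-\Sigma(\mathcal C_\gamma)].$$
Comparison with the trivial partition gives $\tau_\gamma\le6\gamma$.

Fix $\gamma\le1/64$, and let $\mathcal B$ be the common refinement of $\mathcal C_\gamma$ and $\mathcal C_{2\gamma}$. Its straddling mass is at most $2\tau$. In each cell of $\mathcal C_\gamma$, set aside one piece $B\in\mathcal B$ with largest $b(B)$. Let $X$ be the sum of $\psi(b(B))$ over the other pieces. By subadditivity and (4),
$$\Sigma(\mathcal C_{2\gamma})\le\Sigma(\mathcal B)+3\tau+3/n,\qquad \Sigma(\mathcal B)\le\Sigma(\mathcal C_\gamma)+3X+3/n.$$
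Thus
$$
\tau_{2\gamma}-\tau_\gamma\le6\gamma(X+\tau+2/n). \tag{6}
$$

Label the pieces independently *high*, *middle* or *low*, with probabilities $1/2$, $p$ and $1/2-p$. Let $m$ be a sum of elements of the sets $K_B$, one for each piece. Complete it to $Q\in K$ by allocating each straddling $u$ to a piece with the highest label among those it meets.

Let $A$ be the union of the high pieces, and take the middle pieces as blocks. A set $u$ contributes to the slack only if it meets no high piece and at least two middle pieces. If it meets $d$ pieces, this has probability at most $\binom d2p^22^{2-d}\le3p^2/2$. Taking expectations in Lemma 4 gives
$$\gamma pX\le\Lambda_4(3p^2\tau+\bar\rho).$$
Choose $p=1/(72N\Lambda_4)$ and sum (6) over $\gamma=2^{-6},\dots,2^{-N}$. We obtain $\tau\le\tau/2+\Lambda\bar\rho$.

*Step 2: $W\lesssim\bar\rho$.* Take a law $\sum_Cb(C)\mu_C+x$ that attains $W$, where $b(C)\mu_C\in K_C$ and $x$ allocates $\nu_\times$. Cells with $b(C)=0$ are ignored. Let $G_C(j)$ be the expectation of $\Delta_C$ at $b(C)$ times the empirical law of $j$ draws from $\mu_C$.

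Deleting an observation that comes from $x$ changes $\Phi$ by at most $1/n$. Size-biasing the remaining binomial cell counts gives
$$W\le\tau+\sum_C\mathbb E\,G_C\big(1+\mathrm{Bin}(n-1,b(C))\big).$$
By Chernoff's bound and $G_C\le b(C)$, there are integers $n_C\ge\max\{1,nb(C)/(M\ell)\}$ with
$$W\le\tau+1/n+\sum_CG_C(n_C).$$

We now generate a draw from $\mu_C$ by small symmetric steps. From a law $\mu$ on $C$, choose $S\subseteq C$ with $\mu(S)\mu(C\setminus S)\ge(1-\max\mu)/4$. Such a set exists, because a uniformly random one satisfies this on average. Replace $\mu$ by
$$\mu\cdot\big(1+\varepsilon p(1_S-\mu(S))\big),$$
where $\varepsilon$ is a uniform sign and $p<1$ is chosen below.

This defines a martingale. Its entropy $H$ falls in expectation by at least $p^2(1-\max\mu)/8$ at each step. Moreover,
$$1-\max\mu\le H\le M\ell(1-\max\mu)+(nk)^{-2}.$$
After $t_*=\lceil M\ell^2/p^2\rceil$ steps, the martingale is therefore within expected total variation $1/n$ of the point mass at a draw from it. If it starts at $\mu_C$, that draw has law $\mu_C$.

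Run $n_C$ independent copies, and let $P^t$ be $b(C)$ times their average. Then $\Delta_C(P^0)=0$ and $\mathbb E\Delta_C(P^{t_*})\ge G_C(n_C)-b(C)/n$. So some state $P$, whose next increment is a noise $\zeta$, satisfies
$$\mathbb E\Delta_C(P+\zeta)-\Delta_C(P)\ge\frac{G_C(n_C)-b(C)/n}{t_*}.$$
A copy in state $\mu$ changes the mass of $B$ by at most $p\,t_\mu(B)\,b(C)/n_C$. Hence $\operatorname{sd}(B)\le Mp\ell\,\psi(t_P(B))$.

Let $m_C\in K_C$ be nearest to $P$. Since $\psi$ is 1-Lipschitz, (5) gives a cube in $C$ with
$$
\frac{G_C(n_C)-b(C)/n}{t_*}+\sigma_C\le Mp\ell\Lambda_3\Big[\sum_i\psi(t_{m_C}(B_i))+\sigma_C\Big]+(nk)^{-3}.
$$
The union of these cubes has slack at most $\sum_C\sigma_C+\tau$ at $\sum_Cm_C+x$. Sum over cells, apply Lemma 4 with $\gamma=1/32$, and choose $p$ so that $Mp\ell\Lambda_3(32\Lambda_4+1)=1$. The terms $\sigma_C$ cancel, leaving
$$\sum_CG_C(n_C)\le1/n+t_*(\tau+2\bar\rho)\lesssim\bar\rho.$$

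*Step 3: $I\lesssim\bar\rho$.* This is Ingster's argument. Let $j$ attain the maximum. We may assume $I>n^{-1/2}$, so that $j\ge2$ and $b_j>0$. Take $Q=\sum_im_i+x$, with $m_i\in K_{C_i}$ and $x$ an allocation of $\nu_\times$. For $i\le j/2$, put
$$v_i=\frac I{2j}\Big(\frac{m_{2i-1}}{b_{2i-1}}-\frac{m_{2i}}{b_{2i}}\Big).$$
Each $Q+\sum\varepsilon_iv_i$ is a probability, and by (F3) it has $\Delta\ge I/6-\tau$.

Let $\beta_i=\sum_yv_i(y)^2/Q(y)\le I^2/(2j^2b_j)$. The likelihood ratio of the mixture against $Q^{\otimes n}$ has second moment
$$\mathbb E\Big(1+\sum\varepsilon_i\beta_i\Big)^n\le\exp\Big(n^2\sum\beta_i^2/2\Big)\le e^{1/16}.$$
The total variation distance is then less than $1/3$, so $\rho_n^*\ge I/6-\tau$.

*Step 4: $V\lesssim\bar\rho$.* Take $D$ cells, renumbered $C_1,\dots,C_D$, with $(s,a)$-bursts $\pi_j$ as in Definition 2. Call their marginals $x_j$ and $\nu_j$. Put $q=s^2/a^2$, $r=r(s,a)$ and $\bar\nu=\sum_j\nu_j$, so that $q\bar\nu\le\nu_\times$ and $r\sqrt q\le1$. If $Da\le2\tau$, then $sD\le2\tau$ and step 1 applies. So assume $Da>2\tau$, which implies $q<1/2$.

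We first spread each burst over its cell. By (1), (F2) and separation of convex sets, there are $Q_j^+,Q_j^-,m_j\in K_{C_j}$ with
$$x_j+Q_j^+-Q_j^-\le rm_j.$$
By (F1), some plan feasible at $Q_j^-$ has first marginal $(x_j-rm_j)^+$ and second marginal at most $(rm_j-x_j)^+$. Moving this excess, and leaving the rest of $x_j$ in place, defines a Markov kernel. Let $z_{ju}$ be the image of $\pi_j(\cdot,u)$ under this kernel. Then:

- $\sum_uz_{ju}\le rm_j$;
- for any numbers $t(u)\in[0,1]$, the vector $Q_j^-+\sum_ut(u)z_{ju}$ is an element of $K_{C_j}$ plus an allocation of $t\nu_j$.

In each other cell choose $m_j=Q_j^-\in K_{C_j}$ arbitrarily. Let $m$ and $Q^-$ be the sums over all cells. For $\bar\nu(u)>0$, define
$$
t_0(u)=\tfrac12\min\Big\{1,\frac{\nu(u)}{\bar\nu(u)}\Big\},\qquad X_u=\frac{\sum_i\xi_i\nu_i(u)}{2t_0(u)\bar\nu(u)},
$$
$$
t_j(u)=t_0(u)(1-2\kappa X_u)+\kappa\xi_j,
$$
where $\kappa=1/(M\ell)$ with $M$ large. Then $\sum_jt_j\nu_j=t_0\bar\nu$ for every $\xi$. Let $x^0$ and $x^1$ allocate $\nu_\times$ and $\nu_\times-t_0\bar\nu$, and put
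$$
P_\xi=\tfrac12(m+x^0)+\tfrac12\Big(Q^-+\sum_{j,u}t_j(u)z_{ju}+x^1\Big).
$$
This vector lies in $K$ whenever all $t_j(u)\in[0,1]$. The coefficient of $\xi_j$ is
$$
v_j=\frac\kappa2\sum_u\Big(z_{ju}-\frac{\nu_j(u)}{\bar\nu(u)}\sum_iz_{iu}\Big).
$$
Since $\|v_j\|\le\kappa a$ and $|v_j|\le\kappa rm/2$, condition (b) of Lemma 2 holds with the vector $m/4$. Its first form applies if $a\le1/n$, and its second otherwise.

To check (a) and (c), note that $X_u\le1$ if $\bar\nu(u)\le\nu(u)$. Otherwise $X_u=\sum_ip_i\xi_i$, with $0\le p_i\le1$ and $q\sum_ip_i\le1$. Under either prior, $\mathbb E\xi_i=q/2$ and $\mathbb E\xi_i^2=q/3$, so $\mathbb Ee^{p_i\xi_i}\le1+p_iq$. Hence $\mathbb Ee^{X_u}\le e^2$, even with one coordinate set to its maximum value $1$. By Jensen's and Markov's inequalities, any fixed convex combination of the $X_u$ exceeds $1/(2\kappa)$ with probability at most $(nk)^{-7}$.

Apply this at each $y\in C_j$, with weights proportional to $t_0(u)z_{ju}(y)$. Outside the exceptional events,
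$$\sum_ut_j(u)z_{ju}(y)\ge-\kappa\sqrt q\,r\,m(y),$$
so $P_\xi\ge m/4$. This is (a). Under $\lambda_0$, resetting $t_j(u)$ to $t_0(u)$ whenever $2\kappa X_u>1$ produces an element of $K$. Thus $\mathbb E_0\Delta(P_\xi)\le(nk)^{-7}\|\bar\nu\|$, which gives (c).

Finally, since $\nu_j\le\nu_\times$,
$$\sum_jv_j(C_j)=\frac\kappa2\Big(Da-\sum_{j,u}\frac{\nu_j(u)^2}{\bar\nu(u)}\Big)\ge\frac\kappa2(Da-\tau)\ge\frac{\kappa Da}4.$$
The atoms of $\lambda_1$ give $\mathbb E_1|(P_\xi-P_0)(C_j)|\ge h_qv_j(C_j)/2$. By (F3) and Lemma 2,
$$\frac{\kappa sD}{64L^3}-\tau\le M\bar\rho.$$
So $sD\lesssim\bar\rho$. This proves the first claim, and the second follows from Theorem 1. ∎

**Proof of lemma 2.** Let $e_0,\dots,e_L$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\sup e_l^2=2l+1$. Put
$$\beta_l=\tfrac12[e_l(h_q)+e_l(-h_q)]-e_l(0).$$
Markov's polynomial inequality gives $|e_l^{(i)}(0)|\le(2L^2)^i\sup|e_l|$, and hence $|\beta_l|\le4L^4h_q^2\sup|e_l|$. So $\varphi=-\frac{1-q}q\sum_l\beta_le_l$ satisfies $|\varphi|\le1$ on $[0,1]$. Take
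$$\lambda_1=\tfrac{1-q}2(\delta_{h_q}+\delta_{-h_q})+q(1+\varphi)\,\mathrm{Unif}[0,1].$$

Fix $\rho>\rho_n^*$. For $L$ a large multiple of $\ell$, a majority vote over $L$ samples of size $n$ tests $K$ against $\{\Delta\ge\rho\}$ with both errors at most $1/n$. Let $F(\xi)$ be its rejection probability under $P_\xi$, set to zero if $P_\xi\not\ge0$. By (c) and Proposition 1, $\mathbb E_0F\le M/n$.

Change the laws of the coordinates one at a time. On the event in (a), $F$ is a polynomial in $\xi_j$. Its coefficient of degree $l$ has absolute value at most $\binom{nL}l\|v_j\|^l$. By orthogonality of the terms in the likelihood ratio, it is also at most $[\binom{nL}l(\sum v_j^2/m)^l]^{1/2}$. By (b), it is at most $(l!)^{-1/2}$.

Each change therefore moves $\mathbb EF$ by at most
$$2\sum_{l>L}(l!)^{-1/2}+(nk)^{-5}\le3(nk)^{-5}.$$
Thus $\mathbb E_1F\le M/n$, and the event $\{P_\xi\ge0,\ \Delta(P_\xi)\ge\rho\}$ has probability at most $M/n$. We have $\Delta(P_\xi)\le1$ when $P_\xi\ge0$, and $\Delta(P_\xi)\le k$ always. With (a), this gives $\mathbb E_1\Delta(P_\xi)\le\rho+M/n$. ∎

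**Proof of lemma 3.** Let $\mathbf T$ be a maximizer of $\zeta-g$. Put $p(y)=\Pr(y\in\mathbf T)$, $h=1_{\mathbf T}-p$ and $G=\mathbb E\max(\zeta-g)\ge0$. Then
$$H:=\mathbb E\zeta(h)=G+\mathbb Eg(\mathbf T).$$
Adjoin a point $o$ at which $h$ and $\zeta$ vanish. We use the pseudometric $d(x,y)=\mathbb E|h(x)-h(y)|$.

*Decomposition by scale.* For $\delta>0$, let $\chi_c^\delta(y)$ be proportional to $e^{-d(y,c)/\delta}$ and sum to one over $c\in C\cup\{o\}$. Put $h_\delta=\sum_c\chi_c^\delta h(c)$. Then $\mathbb E|h_\delta(y)-h(y)|\le(k+1)\delta$. For large $\delta$, $h_\delta$ is within $M/\delta$ of a constant function, which $\zeta$ annihilates.

Up to an error $M(nk)^{-8}$, $H$ is therefore the sum of $\mathbb E\zeta(h_\delta-h_{2\delta})$ over dyadic $\delta$ between $(nk)^{-20}$ and $(nk)^{20}$. With $\chi_{cc'}=\chi_c^\delta\chi_{c'}^{2\delta}$,
$$h_\delta-h_{2\delta}=\sum_{c,c'}\chi_{cc'}\,(h(c)-h(c')).$$
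By Hoeffding's inequality, the pair $(c,c')$ contributes at most $\operatorname{sd}(\chi_{cc'})[M\sqrt\ell\,d(c,c')+(nk)^{-20}]$. Also $\chi_{cc'}\le e^{-d(c,c')/(2\delta)}$, which is at most $(nk)^{-20}$ when $d(c,c')>40\ell\delta$. So, for some $\delta$,
$$
H\le M\ell^{5/2}\,\delta\sum_{c,c'}\operatorname{sd}(\chi_{cc'})+(nk)^{-4}. \tag{7}
$$

*Disjoint supports.* Give each index $i=(c,c')$ an independent Poisson process on $\mathbb R$ with intensity $e^{-z}dz$. At $y$, a point $z$ of this process has score $\delta z-d(y,c)-d(y,c')/2$. Let $\phi_i(y)$ be the gap between the two highest scores overall if the highest belongs to process $i$, and zero otherwise.

These functions are nonnegative and 3-Lipschitz, and they have disjoint supports. At fixed $y$, the winning index has law $(\chi_i(y))_i$. It is independent of the gap, which is exponential with mean $\delta$. Thus $\mathbb E\phi_i=\delta\chi_i$. By convexity, some realization has $\sum\operatorname{sd}(\phi_i)\ge\delta\sum\operatorname{sd}(\chi_i)$.

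At most one $\phi_i$ is nonzero at $o$. If it carries more than half of $\sum\operatorname{sd}(\phi_i)$, replace the family by the positive and negative parts of $\phi_i-\phi_i(o)$. Otherwise discard it. After division by six, we have nonnegative, $\frac12$-Lipschitz functions with disjoint supports that vanish at $o$. By (7),
$$H\le M\ell^{5/2}\sum_i\operatorname{sd}(\phi_i)+(nk)^{-4}.$$

*Level sets.* For any $J$, let $F=p+\sum_{i\in J}\phi_i$. The sum equals a maximum, so it is $\frac12$-Lipschitz. We have $d(y,o)=2p(y)(1-p(y))$ and $d(x,y)\le2\Pr(1_{\mathbf T}(x)\ne1_{\mathbf T}(y))$. Hence
$$p\le F\le\min(2p,1),\qquad F(y)-F(x)\le2\Pr(y\in\mathbf T,\ x\notin\mathbf T).$$
Term by term, these inequalities give $\int_0^1g(\{F>t\})\,dt\le2\mathbb Eg(\mathbf T)$.

Let $A(t)=\{p>t\}$ and $B_i(t)=\{p\le t<p+\phi_i\}$. Then $\{F>t\}=A(t)\cup B_J(t)$, and $\int_0^1\operatorname{sd}(B_i(t))\,dt\ge\operatorname{sd}(\phi_i)$. An indicator in $g$ that equals one for some $J$ equals one for at least a quarter of all $J$. Therefore
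$$
\int_0^1\Big[G+\max_Jg(A(t)\cup B_J(t))\Big]dt\le8H\le\Lambda_3\int_0^1\sum_i\operatorname{sd}(B_i(t))\,dt+(nk)^{-3}.
$$
Some $t$ gives the required cube.

For (5), take
$$g(T)=\Delta_C(P)-P(T)+f_C(T)=(f_C-Q')(T)+(Q'-P)^+(T)+(P-Q')^+(C\setminus T).$$
If $\pi$ is a coupling for $Q'$, the first term equals $\sum\pi(y,u)1\{u\cap T\ne\varnothing,\ y\notin T\}$. So $g$ has the required form. Let $\sigma=\max_Jg(A\cup B_J)$. Then $\sigma$ bounds $(f_C-Q')(A\cup B_J)$. Also $(P-Q')(A\cup B_J)\in[\Delta_C(P)-\sigma,\Delta_C(P)]$ for all $J$, which gives $\sum_i|(P-Q')(B_i)|\le\sigma$. ∎

The next three lemmas lead to Lemma 4. In all of them, $r\le1$ and $a$ are positive numbers with $nra\le1$.

**Lemma 5.** *Suppose a cube has slack $\sigma$ at $Q\in K$, and $\omega$ is feasible at $Q$ with $\bar\omega\le rQ$. Then $\sum_i\psi_a(\omega[B_i])\le\Lambda_5(\sigma+\bar\rho)$.*

**Proof.** Put $t_i=\omega[B_i]$, ignoring the blocks with $t_i=0$. Take the heavier of the parts of $\omega$ that enter and leave $B_i$, and scale it down to a plan $\omega_i$ of mass $\psi_a(t_i)/2$. Let $v_i=\partial\omega_i/(4L)$ and $P_\xi=Q+\sum\xi_iv_i$.

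Since $\sum\omega_i\le2\omega$, we have $P_\xi\ge Q/2$ on $[-1,1]^D$ and $P_\xi\in K$ on $[0,1]^D$. Moreover,
$$\sum_y\frac{v_i(y)^2}{Q(y)/2}\le\frac{2r\,\psi_a(t_i)^2}{16L^2t_i}\le\frac1{nL}.$$
So Lemma 2 applies. Choose $q=(16L^3)^{-2}$, so that $h_q=4q$. Then $\mathbb E_1\xi_i^\pm\ge q$ and $\mathbb E_1\xi_i=q/2$.

Let $J=\{i:\xi_iv_i(B_i)>0\}$. The set $J\setminus\{i\}$ is independent of $\xi_i$, and $|v_i(T)|\le|v_i(B_i)|$ for all $T$. Hence
$$\mathbb E_1[\xi_iv_i(A\cup B_J)]\ge(q-q/2)\,|v_i(B_i)|.$$
It follows that $M\bar\rho\ge\mathbb E_1\Delta(P_\xi)\ge\frac q{16L}\sum_i\psi_a(t_i)-\sigma$. ∎

**Lemma 6.** *There is $\Lambda_6$ with the following property. Let $\omega=\sum_j\omega_j$ be feasible at $Q\in K$, with $\|\omega_j\|\le a$ and $\bar\omega\le rQ/\Lambda_6$. Then $\zeta=\sum_j\varepsilon_j\partial\omega_j$ satisfies $\mathbb E\Delta(Q+16\zeta)\lesssim\bar\rho$.*

**Proof.** Put $p=1/(4\Lambda_3\Lambda_5)$, $t_*=\lceil800/p^2\rceil$ and $\Lambda_6=2000/p$. Add $t_*$ independent copies of $p\zeta$ to $Q$, one after another. Each final coefficient is symmetric, with mean absolute value at least $p\sqrt{t_*/3}\ge16$. By convexity, the final expected value of $\Delta$ is at least $G=\mathbb E\Delta(Q+16\zeta)$.

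So some state $P$ has $\mathbb E\Delta(P+p\zeta)-\Delta(P)\ge G/t_*$. Take $Q'$ between $P$ and $Q$ as in Proposition 1. Then $|Q'-Q|\le t_*p\,\bar\omega\le0.41\,rQ$.

The noise $p\zeta$ has $\operatorname{sd}(B)\le p\,\psi_a(\omega[B])$. By (5), there is a cube with slack at most $\sigma$ at $Q'$ such that
$$
G/t_*+\sigma\le p\Lambda_3\sum_i\psi_a(\omega[B_i])+\bar\rho. \tag{8}
$$

Let $B_0$ be the complement of the blocks, and let $J$ be a uniform random subset of $\{0,\dots,D\}$. Obtain $Q_J\in K$ from $Q$ by applying the part of $\omega$ that enters $B_J$. The conditional means of $Q_J(B_i)$ given $i\in J$ and given $i\notin J$ differ by $\omega[B_i]/2$. So
$$\mathbb E|(Q_J-Q')(B_i)|\ge\omega[B_i]/4.$$
Average over $J$ the plans from $Q'$ to $Q_J$ given by (F1). The result $\omega'$ is feasible at $Q'$, has load at most $rQ/2\le rQ'$, and satisfies $\omega'[B_i]\ge\omega[B_i]/4$.

Lemma 5 now bounds the sum in (8) by $4\Lambda_5(\sigma+\bar\rho)$. Hence $G\le2t_*\bar\rho$. ∎

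Given a cube, call a plan *crossing* if the two ends of each of its pairs lie in different members of $B_0,B_1,\dots,B_D$. We need one more fact.

**(F4)** If $Q\in K$ and $v$ has mass zero, some crossing plan feasible at $Q$ has load at most $|v|$ and mass at least $\frac12\sum_{i\ge1}|v(B_i)|-\Delta(Q+v)$.

To obtain it, project $Q+v$ by Proposition 1, apply (F1), and discard the pairs that do not cross.

**Lemma 7.** *Let a cube have slack $\sigma$ at $Q\in K$. Let $\omega^1$ be a crossing plan feasible at some $Q^1\in K$, possibly far from $Q$. Suppose its load $\mu$ satisfies $\mu\le rQ/(2\Lambda_6)$, and $\mu(B_i)\le a$ for $i\ge1$. Then $\|\omega^1\|\lesssim\sigma+\bar\rho$.*

**Proof.** For $\eta\le1/2$, put $Q_\eta=(1-\eta)Q+\eta Q^1\ge Q/2$. For $0\le\lambda\le\mu$, let $F(\eta,\lambda)$ be the largest mass of a crossing plan feasible at $Q_\eta$ with load at most $\lambda$. Then
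$$
F(2^{-N},\mu)\le\Lambda_5(\sigma+2\bar\rho),\qquad F(2\eta,\lambda)\le2F(\eta,\lambda),
$$
$$
F(\tfrac12,\lambda)\ge\tfrac12\|\omega^1\|-\|\mu-\lambda\|. \tag{9}
$$
The first inequality is Lemma 5, since the slack at $Q_\eta$ is at most $\sigma+\eta$. The second follows by halving a plan. The third follows by trimming $\omega^1/2$.

We claim that a small reduction of $\lambda$ offsets a doubling of $\eta$. Let $\omega$ attain $F=F(\eta,\lambda)$. Split it into the parts that enter $B_i$ and the parts that go from $B_i$ to $B_0$, for $i\ge1$. Each part has mass at most $a$. The associated noise $\zeta$ satisfies $\mathbb E\sum_{i\ge1}|\zeta(B_i)|\ge F/2$.

Apply (F4) to $16\zeta$ at $Q_\eta$, average over the signs, and use Lemma 6. This gives a feasible crossing plan with load at most $16\bar\omega$ and mass at least $4F-\Lambda\bar\rho$. Mix it, with weights $1/16$ and $15/16$, with a plan attaining $F(\eta,\lambda-\bar\omega)$. The mixture has load at most $\lambda$, so its mass is at most $F$. Therefore
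$$
F(\eta,\lambda-\bar\omega)\le\tfrac45F+\tfrac1{15}\Lambda\bar\rho,\qquad\|\bar\omega\|=2F.
$$
Repeat this reduction four times, and then double $\eta$. Since $2(4/5)^4<1$, we obtain $\lambda'\le\lambda$ with
$$F(2\eta,\lambda')\le F+\Lambda\bar\rho,\qquad\|\lambda-\lambda'\|\le8(F+\Lambda\bar\rho).$$

Starting from $(2^{-N},\mu)$, we reach $\eta=1/2$ in fewer than $N$ rounds. At that point both $F(\frac12,\lambda)$ and $\|\mu-\lambda\|$ are $\lesssim\sigma+\bar\rho$. Inequality (9) concludes. ∎

**Proof of lemma 4.** We first show that, within a cell, a small multiple of sampling noise is nearly a difference of two allocations.

Fix a cell $C$ and an element $m'\in K_C$ that dominates $m$ on $C$. For a partition $(T_i)$ of $C$, put $x=b(C)-\sum_ib(T_i)$. Optimality of $\mathcal C_\gamma$ gives
$$x\ge\gamma\Big[\sum_i\Psi(b(T_i))-\Psi(b(C))\Big].$$
The numbers $m'(T_i)-b(T_i)$ are nonnegative and sum to $x$. At most one $T_i$ has more than half of the mass of $m'$. Hence (4) and subadditivity give
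$$
\sum_i\psi(t_{m'}(T_i))\le4\ell\Big(\frac{4x}\gamma+\frac{3|C|}{nk}\Big). \tag{10}
$$
If the partition consists of the blocks of a cube in $C$ and their complement, then $x\le2\max_Jc_C(A\cup B_J)$. Indeed, a uniform random $J$ splits each straddling set with probability at least $1/2$.

Now let $\zeta'$ be a noise on $C$ with $\operatorname{sd}(T)\le\psi(t_m(T))$ for all $T$. Apply Lemma 3 with $g=\Lambda c_C/\gamma$, where $\Lambda=32\ell\Lambda_3$. By (10), the term $\max_Jg$ cancels, and we obtain
$$
\mathbb E\max_{T\subseteq C}\Big[\frac\gamma\Lambda\zeta'(T)-c_C(T)\Big]\le\frac{|C|}{nk}. \tag{11}
$$

Return to the cube of the statement, and ignore blocks with $t_m(B_i)=0$. For $B_i\subseteq C$, put
$$w_i=\frac{m(B_i)\,m(C\setminus B_i)}{m(C)}\ge \frac{t_m(B_i)}2.$$
Blocks with $w_i\le1/(nk)$ contribute at most $2/n$ to the sum. At the cost of a factor $M\ell$, it suffices to treat $D$ blocks with $w_i\in[w,2w)$ for a single $w$.

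Put $a=\psi(w)$ and $r=a/w$, so that $r\le1$ and $nra\le1$. For $B_i\subseteq C$, define
$$
z_i=r\,m\cdot\Big(1_{B_i}-\frac{m(B_i)}{m(C)}1_C\Big),\qquad\zeta=\sum_i\varepsilon_iz_i .
$$
Then
$$\tfrac12\|z_i\|=z_i(B_i)\in[a,2a),\qquad \sum_j|z_j|\le2rm,\qquad \sum_j|z_j|(B_i)\le4a.$$
For $T$ in a cell and $t=t_m(T)$, it follows that $\operatorname{sd}(T)\le\min\{2rt,\sqrt{4art}\}\le2\psi(t)$.

Let $v=\kappa\gamma\zeta$, with $\kappa=1/(4\Lambda\Lambda_6)$. We have $\mathbb E|v(B_i)|\ge\kappa\gamma a$. Applying (11) to $\Lambda\kappa\zeta$ in each cell, we find a realization with
$$
\tfrac12\sum_i|v(B_i)|-\sum_C\max_{T\subseteq C}[v(T)-c_C(T)]\ge\tfrac12\kappa\gamma Da-\frac1n .
$$
By (F2) and the minimax theorem, each maximum is the total variation distance from $v|_C$ to $K_C-K_C$. Hence there is $Q^1\in K$ for which $\Delta(Q^1+v)$ is at most the sum of these maxima.

By (F4), some crossing plan feasible at $Q^1$ has mass at least $\kappa\gamma Da/2-1/n$ and load at most $|v|$. Since $|v|\le rQ/(2\Lambda_6)$ and $|v|(B_i)\le a$, Lemma 7 applies. It gives $\gamma Da\lesssim\sigma+\bar\rho$, as required. ∎
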